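# A short proof of the asymptotic efficiency of the Least Squares Prediction Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper gives a short proof of the main theorems of Vovk, Shen, Manokhin, and Xie on the Least Squares Prediction Machine (LSPM). These theorems describe how far the LSPM is from the classical predictive distributions when the Gaussian linear model holds. The original proof relies on a limit theorem for empirical processes of regression residuals. We replace that theorem, and the perturbation analysis needed to apply it, by an elementary deterministic inequality obtained by grouping observations with nearly equal objects. The only fact about empirical processes that remains is the equicontinuity of the ordinary one-dimensional process for IID uniform variables. One argument covers all three versions of the LSPM and all four oracles, under the original assumptions.

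**Keywords** Conformal prediction · Empirical processes · Least Squares · Predictive distributions · Regression residuals

## 1 Introduction

This paper is about the price of conformalizing Least Squares. The LSPM of Vovk et al. (2019) outputs predictive distributions that are calibrated for any IID data. Their main results, Theorems 2 and 3, show that this guarantee is cheap: under the Gaussian linear model, the difference between the LSPM and a predictor tailored to that model, multiplied by $\sqrt n$, converges weakly to an explicit Gaussian process.

The original proof starts from a formula of Burnaev and Vovk (2014) for the jump points of the ordinary LSPM, which are slightly perturbed residuals. It then imports the limit theorem for the empirical process of residuals from Mugantseva (1977) and Chen (1991), and checks that both finite-dimensional convergence and tightness survive the perturbation. A second perturbation argument handles the studentized LSPM, and a bound of Pinelis (2015) handles Student's distribution.

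The main difficulty lies in the imported theorem, since each residual is a noise variable shifted by its own data-dependent amount. This theorem has a large literature, including Pierce and Kopecky (1979), Loynes (1980), Mammen (1996), and Chen and Lockhart (2001). A standard proof covers the possible values of the estimated coefficients by a finite net. At each point of the net it establishes a uniform bound for sums of indicators that are not identically distributed (see, e.g., Koul 2002, Chapter 2, or Chan and Ling 2008, Section 2 and Appendix). Another approach uses entropy conditions for classes of functions (van der Vaart and Wellner 2007). These methods reach well beyond the setting of the LSPM theorems, and our point is that this setting needs neither.

We discretize the objects instead of the coefficients. In a group of nearly equal objects, all residuals have nearly the same shift. A common shift, however it depends on the data, only moves the point at which the group's ordinary empirical process is evaluated. So it suffices to know that this process is equicontinuous, a fact that is needed even when there is no regression at all.

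The ingredients are classical. Absorbing a common random shift by equicontinuity is familiar from the one-sample problem with estimated parameters (Durbin 1973; see also Rao and Sethuraman 1975 for perturbed samples with random scale factors). Sandwiching indicators by monotonicity goes back to Glivenko and Cantelli and is also used in the net argument. The expansion in Proposition 1 below is the counterpart for the LSPM of the known expansion for residuals. Our contribution is the reduction by grouping, which we have not seen used for this purpose, and its direct application to the conformal counts.

Section 2 defines the LSPM, and Sect. 3 states the results. The proofs are collected in Sect. 4, and Sect. 5 concludes.

## 2 Least squares prediction machine

The training observations are $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, and the test object is $x_{n+1}$. Let $X$ and $\bar X$ be the matrices with rows $x_1',\dots,x_n'$ and $x_1',\dots,x_{n+1}'$, respectively. Write $\bar h_{i,j}$ for the entries of the hat matrix $\bar H:=\bar X(\bar X'\bar X)^{-1}\bar X'$, and put $\bar h_i:=\bar h_{i,i}$.

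A candidate label $y$ for $x_{n+1}$ determines residuals and conformity scores
$$
r^y:=(I-\bar H)(y_1,\dots,y_n,y)',\qquad
\alpha_i^y:=\frac{r_i^y}{(1-\bar h_i)^{\gamma}},\quad i=1,\dots,n+1 .
$$
The choices $\gamma=0$, $1/2$, and $1$ give the *ordinary*, *studentized*, and *deleted* LSPM. For $\tau\in[0,1]$, the output of the LSPM is
$$
Q_n(y,\tau):=\frac{|\{i:\alpha_i^y<\alpha_{n+1}^y\}|+\tau\,|\{i:\alpha_i^y=\alpha_{n+1}^y\}|}{n+1},\tag{1}
$$
where $i$ ranges over $1,\dots,n+1$.

## 3 Asymptotic efficiency

The dimension $p$ is fixed and the objects $x_1,x_2,\dots$ are nonrandom. The assumptions are those of Vovk et al. (2019):

- **A1** $\sup_i\|x_i\|<\infty$.
- **A2** Every $x_i$ has 1 as its first coordinate.
- **A3** $\liminf_{n\to\infty}\lambda_{\min}(X'X/n)>0$.
- **A4** $y_i=w'x_i+\xi_i$, where $w\in\mathbb R^p$ and the $\xi_i$ are IID $N(0,\sigma^2)$ with $\sigma>0$.

Under these assumptions all our expressions are well defined for large $n$, and we consider only such $n$. Let $\hat w$ be the Least Squares estimate of $w$ from the training observations, and set
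$$
\hat y_i:=x_i'\hat w,\qquad e_i:=y_i-\hat y_i,\qquad
\hat\sigma^2:=\frac1{n-p}\sum_{i=1}^n e_i^2,\qquad
g:=x_{n+1}'(X'X)^{-1}x_{n+1}.
$$
The LSPM is compared with four predictive distributions, called oracles. They are listed below, together with a scale $\tilde\sigma$ and a constant $\kappa$ that let us treat them simultaneously. Here $t_{n-p}$ is Student's distribution with $n-p$ degrees of freedom.

| | Simplified | Proper | $\tilde\sigma$ | $\kappa$ |
|---|---|---|---|---|
| Oracle I | $N(\hat y_{n+1},\hat\sigma^2)$ | $\hat y_{n+1}+\sqrt{1+g}\,\hat\sigma\,t_{n-p}$ | $\hat\sigma$ | 1 |
| Oracle II | $N(\hat y_{n+1},\sigma^2)$ | $N(\hat y_{n+1},(1+g)\sigma^2)$ | $\sigma$ | 0 |

Fix any version of the LSPM and any of the four oracles, and let $Q_n^*$ be the oracle's distribution function. With $\tau\in[0,1]$ either fixed or random, define
$$
G_n(t):=\sqrt n\,\bigl(Q_n(\hat y_{n+1}+\tilde\sigma t,\tau)-Q_n^*(\hat y_{n+1}+\tilde\sigma t)\bigr),\qquad t\in\mathbb R .
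$$
We write $\Phi$ and $\phi$ for the standard Gaussian distribution function and density.

**Theorem 1** (Vovk et al. 2019, Theorems 2 and 3) *Under A1–A4, $G_n$ converges weakly to the centred Gaussian process $Z$ with*
$$
\operatorname{cov}(Z(s),Z(t))=\Phi(s)(1-\Phi(t))-\phi(s)\phi(t)-\frac\kappa2\,st\,\phi(s)\phi(t),\qquad s\le t.\tag{2}
$$

As in the original paper, this means weak convergence of $G_n\circ\Phi^{-1}$ in the Skorokhod space $D[0,1]$. To regard $G_n\circ\Phi^{-1}$ as an element of that space, we take right limits at its finitely many jumps and limits at the endpoints.

We deduce the theorem from a stronger statement, which holds for $G_n$ exactly as defined, including at the jumps. Put
$$
\psi_t(z):=\mathbf 1\{z\le t\}-\Phi(t)+\phi(t)\,z+\frac\kappa2\,t\phi(t)(z^2-1),\qquad
Z_n(t):=\frac1{\sqrt n}\sum_{i=1}^n\psi_t(\xi_i/\sigma).
$$

**Proposition 1** *Under A1–A4, $\sup_{t\in\mathbb R,\,\tau\in[0,1]}|G_n(t)-Z_n(t)|\to0$ in probability.*

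## 4 Proofs and additional observations

For $U_1,\dots,U_n\in[0,1]$ and $S\subseteq\{1,\dots,n\}$, let
$$
W_S(v):=\frac1{\sqrt n}\sum_{i\in S}\bigl(\mathbf 1\{U_i\le v\}-v\bigr),\qquad v\in[0,1],
$$
and let $W_n:=W_{\{1,\dots,n\}}$. The modulus of continuity of a function $f$ on $[0,1]$ is $\omega(f,\eta):=\sup_{|u-v|\le\eta}|f(u)-f(v)|$. We call a sequence $V_n$ of random elements of $D[0,1]$ *equicontinuous* if
$$
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb P\bigl(\omega(V_n,\eta)>\lambda\bigr)=0\quad\text{for all }\lambda>0 .
$$
Since $\omega$ increases in $\eta$, this implies $\omega(V_n,\eta_n)=o_P(1)$ for any random $\eta_n=o_P(1)$, whatever the dependence between $\eta_n$ and $V_n$.

Apart from the central limit theorem for IID vectors, we use two textbook facts.

- **F1** If the $U_i$ are IID and uniform on $[0,1]$, then $W_n$ is equicontinuous. This is part of Donsker's theorem (Billingsley 1968, Theorem 16.4). Remark 2 recalls a direct proof.
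- **F2** If $V_n$ is equicontinuous and its finite-dimensional distributions converge, then $V_n$ converges weakly in $D[0,1]$ to a continuous process having the limiting finite-dimensional distributions (Billingsley 1968, Theorems 15.1 and 15.5).

### 4.1 Two deterministic lemmas

The first lemma is the key step. It involves no probability, so the thresholds $v_i$ may depend on the $U_i$ in any way.

**Lemma 1** *Let $U_1,\dots,U_n\in[0,1]$ be distinct, and let $S_1,\dots,S_K$ partition $\{1,\dots,n\}$ into groups, some possibly empty. Suppose that $v,v_1,\dots,v_n\in[0,1]$ satisfy $|v_i-v|\le\eta$ for all $i$, and $|v_i-v_j|\le\rho$ for $i,j$ in the same group. If $\mathbf 1\{U_i<v_i\}\le J_i\le\mathbf 1\{U_i\le v_i\}$ for all $i$, then*
$$
\left|\frac1{\sqrt n}\sum_{i=1}^n(J_i-v_i)-W_n(v)\right|
\le\sum_{k=1}^K\omega(W_{S_k},\eta)+\sqrt n\,\rho+\frac K{\sqrt n}.
$$

*Proof* Let $v^-$ and $v^+$ be the smallest and largest $v_i$ in a nonempty group $S$. For $i\in S$,
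$$
\mathbf 1\{U_i<v^-\}-v^--\rho\;\le\;J_i-v_i\;\le\;\mathbf 1\{U_i\le v^+\}-v^++\rho .
$$
At most one $U_i$ equals $v^-$, so summing over $S$ gives
$$
W_S(v^-)-\frac{|S|\rho+1}{\sqrt n}\;\le\;\frac1{\sqrt n}\sum_{i\in S}(J_i-v_i)\;\le\;W_S(v^+)+\frac{|S|\rho}{\sqrt n}.
$$
Both $W_S(v^-)$ and $W_S(v^+)$ are within $\omega(W_S,\eta)$ of $W_S(v)$. Now sum over the groups. □

**Lemma 2** *There is a constant $C$ such that, for all $a,t\in\mathbb R$ and $c\ge0$,*
$$
\left|\Phi(a+\sqrt c\,t)-\Phi(t)-\phi(t)\Bigl(a+\frac{c-1}2\,t\Bigr)\right|\le C\bigl(a^2+(c-1)^2\bigr).
$$

*Proof* On the square $|a|\le1/2$, $|c-1|\le1/2$, this is Taylor's formula in $(a,c)$ at $(0,1)$. Indeed, with $z:=a+\sqrt c\,t$ we have $|t|\le2|z|+1$ there, so the second derivatives are at most a constant times $(1+|z|^3)\phi(z)$ in absolute value, which is bounded. Off the square, the left-hand side is at most $1+|a|+|c-1|\le8(a^2+(c-1)^2)$. □

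### 4.2 Proof of Proposition 1

Rescaling the labels does not change $G_n$, so we take $\sigma=1$. All $O$, $O_P$, and $o_P$ terms are uniform in $i$, $j$, $t$, and $\tau$, and all sums run over $i=1,\dots,n$.

Let $\delta:=\hat w-w=(X'X)^{-1}X'(\xi_1,\dots,\xi_n)'$, so that $e_i=\xi_i-x_i'\delta$. By A1 and A3,
$$
\bar h_{i,j}=O(1/n),\qquad g=O(1/n),\qquad \mathbb E\|\delta\|^2=\operatorname{tr}(X'X)^{-1}=O(1/n).\tag{3}
$$
By A2 we have $\sum e_i=0$. Also $\sum e_i^2=\sum\xi_i^2-\|X\delta\|^2$, where $\mathbb E\|X\delta\|^2=p$. Hence
$$
\sum x_i'\delta=\sum\xi_i,\qquad
\tilde\sigma^2-1=\frac\kappa n\sum(\xi_i^2-1)+O_P(1/n)=O_P(n^{-1/2}).\tag{4}
$$

#### The LSPM as a count

Adding the observation $(x_{n+1},\hat y_{n+1})$ leaves the Least Squares fit unchanged, so the residual vector at $y=\hat y_{n+1}$ is $(e_1,\dots,e_n,0)'$. By linearity, at $y=\hat y_{n+1}+u$ the residuals are $r_i^y=e_i-\bar h_{i,n+1}u$ for $i\le n$ and $r^y_{n+1}=(1-\bar h_{n+1})u$. Therefore
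$$
(1-\bar h_i)^\gamma\,(\alpha_{n+1}^y-\alpha_i^y)=b_iu-e_i,\qquad
b_i:=(1-\bar h_i)^\gamma(1-\bar h_{n+1})^{1-\gamma}+\bar h_{i,n+1}.
$$
(For $\gamma=0$ this is equivalent to the formula of Burnaev and Vovk 2014.) By (3), $b_i=1+O(1/n)$; in particular, $b_i>0$ for large $n$.

Take $u=\tilde\sigma t$ and put
$$
U_i:=\Phi(\xi_i),\qquad v_i:=\Phi(x_i'\delta+b_i\tilde\sigma t),\qquad
J_i:=\mathbf 1\{U_i<v_i\}+\tau\mathbf 1\{U_i=v_i\}.
$$
The $U_i$ are IID uniform, and so almost surely distinct. The difference $\alpha_{n+1}^y-\alpha_i^y$ has the same sign as $v_i-U_i$, so (1) becomes
$$
Q_n(\hat y_{n+1}+\tilde\sigma t,\tau)=\frac{\tau+\sum J_i}{n+1}=\frac1n\sum J_i+O(1/n).\tag{5}
$$
Lemma 2 with $a=x_i'\delta=O_P(n^{-1/2})$ and $c=b_i^2\tilde\sigma^2=\tilde\sigma^2+O_P(1/n)$ gives
$$
v_i=\Phi(t)+\phi(t)\,x_i'\delta+\tfrac12\,t\phi(t)(\tilde\sigma^2-1)+O_P(1/n).\tag{6}
$$

#### Grouping the objects

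We claim that
$$
\Delta_n:=\sup_{t,\tau}\left|\frac1{\sqrt n}\sum(J_i-v_i)-W_n(\Phi(t))\right|=o_P(1).\tag{7}
$$
Fix $\epsilon>0$. By A1, the positive integers can be split into finitely many nonrandom sets $T_1,\dots,T_K$ such that $\|x_i-x_j\|\le\epsilon$ whenever $i$ and $j$ lie in the same set. Let $S_k:=T_k\cap\{1,\dots,n\}$. By (6), Lemma 1 applies for all $t$ and $\tau$ at once, with
$$
v=\Phi(t),\qquad \eta=O_P(n^{-1/2}),\qquad \rho=\epsilon\|\delta\|+O_P(1/n).
$$

Each $W_{S_k}$ is equicontinuous. If $T_k$ is finite, it tends to 0 uniformly. Otherwise it is the uniform empirical process of a sample of size $|S_k|\to\infty$, multiplied by $\sqrt{|S_k|/n}\le1$, and F1 applies. So each of the $K$ moduli in Lemma 1 is $o_P(1)$, and
$$
\Delta_n\le\epsilon\sqrt n\,\|\delta\|+o_P(1).
$$
Here $\Delta_n$ does not depend on $\epsilon$, and $\sqrt n\,\|\delta\|=O_P(1)$ by (3). Since $\epsilon$ is arbitrary, (7) follows.

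#### Subtracting the oracle

For each oracle, $Q_n^*(\hat y_{n+1}+\tilde\sigma t)=\mathbb E\,\Phi(\sqrt c\,t)$, where the expectation is over $c$ and

- $c=1$ for the simplified oracles;
- $c=1/(1+g)$ for proper Oracle II;
- $c=\chi^2_{n-p}/((n-p)(1+g))$ for proper Oracle I, by the definition of Student's distribution.

In every case $\mathbb E(c-1)$ and $\mathbb E(c-1)^2$ are $O(1/n)$. Taking expectations in Lemma 2 with $a=0$ gives $Q_n^*(\hat y_{n+1}+\tilde\sigma t)=\Phi(t)+O(1/n)$. Together with (5), this yields
$$
G_n(t)=\frac1{\sqrt n}\sum(J_i-v_i)+\frac1{\sqrt n}\sum\bigl(v_i-\Phi(t)\bigr)+O(n^{-1/2}).
$$
Apply (7) to the first sum, and (6) and (4) to the second:
$$
G_n(t)=W_n(\Phi(t))+\phi(t)\,\frac{\sum\xi_i}{\sqrt n}+\frac\kappa2\,t\phi(t)\,\frac{\sum(\xi_i^2-1)}{\sqrt n}+o_P(1).\tag{8}
$$
The first three terms on the right add up to $Z_n(t)$. □

### 4.3 Proof of Theorem 1

Let $\zeta\sim N(0,1)$. The variables $1$, $\zeta$, and $\zeta^2-1$ are orthogonal in $L^2$, with squared norms $1$, $1$, and $2$. Their inner products with $\mathbf 1\{\zeta\le t\}$ are $\Phi(t)$, $-\phi(t)$, and $-t\phi(t)$. Thus $\psi_t(\zeta)$ is $\mathbf 1\{\zeta\le t\}$ minus its orthogonal projection onto the span of the first $2+\kappa$ of these variables. It follows that $\mathbb E\psi_t(\zeta)=0$ and, for $s\le t$,
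$$
\mathbb E\,\psi_s(\zeta)\psi_t(\zeta)=\Phi(s)-\Phi(s)\Phi(t)-\phi(s)\phi(t)-\frac\kappa2\,st\,\phi(s)\phi(t),
$$
which is (2). By the central limit theorem, the finite-dimensional distributions of $Z_n$ converge to those of $Z$.

As (8) displays, $Z_n\circ\Phi^{-1}$ is $W_n$ plus two fixed functions with $O_P(1)$ coefficients. These functions extend continuously to $[0,1]$, because $\phi(t)$ and $t\phi(t)$ vanish at $\pm\infty$. So $Z_n\circ\Phi^{-1}$ is equicontinuous by F1, and it converges weakly to $Z\circ\Phi^{-1}$ by F2.

The uniform bound of Proposition 1 passes to right limits and to limits at $\pm\infty$, and the Skorokhod distance is at most the uniform distance. Hence $G_n$ has the same weak limit as $Z_n$. □

### 4.4 Comments

**Remark 1** With a single group, the term $\sqrt n\,\rho$ in Lemma 1 would be bounded in probability but not small. The plain monotonicity argument therefore misses only by a constant factor. This is why a number of groups that does not grow with $n$ is enough, and why F1 is needed only qualitatively.

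**Remark 2** To show how little is contained in F1, we recall its standard martingale proof. The process
$$
\frac{W_n(v)}{1-v}=\frac1{\sqrt n}\sum_{i=1}^n\left(1-\frac{\mathbf 1\{U_i>v\}}{1-v}\right)
$$
is a martingale in $v\in[0,1)$. Expanding the fourth power gives $\mathbb EW_n(v)^4\le3v^2+v/n$. For an integer $m\ge2$, Doob's inequality $\mathbb E\sup_{u\le v}M_u^4\le(4/3)^4\,\mathbb EM_v^4$ for right-continuous martingales then gives
$$
\mathbb E\sup_{v\le1/m}W_n(v)^4\le\Bigl(\frac83\Bigr)^4\Bigl(\frac3{m^2}+\frac1{mn}\Bigr).
$$
Rotating the $U_i$ modulo 1 shows that the variables $\sup_{v\le1/m}|W_n(k/m+v)-W_n(k/m)|$, $k=0,\dots,m-1$, all have the same distribution. The modulus $\omega(W_n,1/m)$ is at most three times their maximum. Therefore $\mathbb E\,\omega(W_n,1/m)^4\le8^4(3/m+1/n)$, and F1 follows from Markov's inequality.

## 5 Conclusion

The efficiency theorems for the LSPM follow from a deterministic grouping inequality, a Taylor expansion, and the basic theory of IID samples on the line. The three versions of the LSPM differ only in the factors $b_i=1+O(1/n)$, so they need no separate treatment.

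Two limitations of the argument suggest further work:

- It keeps the number of groups fixed as $n\to\infty$, and so gives no rate in Proposition 1. It would be interesting to know the best rate obtainable by letting this number grow.
- It uses bounded objects and a fixed $p$, as the original theorems do. For residuals, Chen and Lockhart (2001) allow $p$ to grow with $n$. We do not know an equally short proof in that regime.

## References

Billingsley, P. (1968). *Convergence of probability measures*. New York: Wiley.

Burnaev, E., & Vovk, V. (2014). Efficiency of conformalized ridge regression. *JMLR: Workshop and Conference Proceedings*, *35*, 605–622.

Chan, N. H., & Ling, S. (2008). Residual empirical processes for long and short memory time series. *Annals of Statistics*, *36*, 2453–2470.

Chen, G. (1991). *Empirical processes based on regression residuals: Theory and applications*. PhD thesis, Simon Fraser University.

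Chen, G., & Lockhart, R. A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. *Annals of Statistics*, *29*, 748–762.

Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. *Annals of Statistics*, *1*, 279–290.

Koul, H. L. (2002). *Weighted empirical processes in dynamic nonlinear models* (2nd ed.). New York: Springer.

Loynes, R. M. (1980). The empirical distribution function of residuals from generalised regression. *Annals of Statistics*, *8*, 285–298.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Annals of Statistics*, *24*, 307–335.

Mugantseva, L. A. (1977). Testing normality in one-dimensional and multi-dimensional linear regression. *Theory of Probability and Its Applications*, *22*, 591–602.

Pierce, D. A., & Kopecky, K. J. (1979). Testing goodness of fit for the distribution of errors in regression models. *Biometrika*, *66*, 1–5.

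Pinelis, I. (2015). Exact bounds on the closeness between the Student and standard normal distributions. *ESAIM: Probability and Statistics*, *19*, 24–27.

Rao, J. S., & Sethuraman, J. (1975). Weak convergence of empirical distribution functions of random variables subject to perturbations and scale factors. *Annals of Statistics*, *3*, 299–313.

van der Vaart, A. W., & Wellner, J. A. (2007). Empirical processes indexed by estimated functions. *IMS Lecture Notes–Monograph Series*, *55*, 234–252.

Vovk, V., Shen, J., Manokhin, V., & Xie, M. (2019). Nonparametric predictive distributions based on conformal prediction. *Machine Learning*, *108*, 445–474.
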